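\documentclass[10pt,journal,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont,cite}
\def\E{{\mathbb E}}
\def\T{{\mathsf T}}
\def\w{{\boldsymbol w}}
\def\bv{{\boldsymbol v}}
\def\bphi{{\boldsymbol \phi}}
\def\bpsi{{\boldsymbol \psi}}
\def\bzeta{{\boldsymbol \zeta}}
\def\cA{{\mathcal A}}
\def\cJ{{\mathcal J}}
\def\cP{{\mathcal P}}
\def\Jg{J^{\rm glob}}
\def\col{{\rm col}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{A Short Convergence Proof for\\ Penalty-Based Diffusion over Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we give a short proof of the theorem of Towfic and Sayed that
penalized diffusion, run with step-size $\mu$ and penalty parameter $\eta$,
has steady-state mean-square error $O(\mu)+O((\eta\mu)^2)$. We freeze all
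gradients at the optimizer, write down a cycle of the resulting affine
recursion, and compare the iterates with this cycle. One elementary
inequality, used twice, then gives a single scalar recursion that accounts for
stability, noise, and bias together. No separate analysis of the bias or of
the disagreement among agents is needed. The proof covers the original
step-size range, noise model, and non-symmetric combination matrices. Its
constants are explicit, and for feasible problems the bound is uniform
in $\eta$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{enalized} diffusion lets a network minimize a sum of convex
costs under convex constraints when every cost and constraint is private to
one agent. At each iteration, an agent takes a noisy gradient step on its
cost, takes a gradient step on a penalty for its constraints, and averages
with its neighbors. Towfic and Sayed \cite{TS} introduced the strategy. Their
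main theorem states that it is stable over an explicit range of constant
step-sizes $\mu$, and that its limiting mean-square distance from the
penalized optimizer is $O(\mu)+O((\eta\mu)^2)$, where $\eta$ is the weight of
the penalty.

The difficulty is that the algorithm does not rest at the optimizer, even
without noise: the local gradients add up to zero there, but they do not
vanish individually. Two remedies are common. One is to show that the
noiseless recursion has some other fixed point, and then to estimate where
that point lies \cite{TS,Pareto,LM,VMD}. The other is to follow the network
average and the deviations from it through coupled recursions
\cite{CS,Koloskova}.

In this work, we use neither. We measure the error from points that are given
by a formula and are visibly close to the optimizer. The device is borrowed
from the analysis of random reshuffling by Mishchenko, Khaled, and
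Richt\'arik \cite{MKR}. Our contribution is to observe that it carries over
to a network once a single linear equation is solved, and that it then yields
the whole theorem. Only two properties of the combination matrix $A$ are used:
its norm is one, and the vectors it fixes are constant. The argument also
tracks the dependence on $\eta$, which matters because \cite{TS} lets $\eta$
grow as $\mu\to0$.

\noindent{\bf Notation}. Boldface marks random quantities, $\|\cdot\|$ is the
Euclidean norm or the matrix norm it induces, $\col\{\cdot\}$ stacks vectors,
$\mathds{1}$ is the all-ones vector in $\mathbb{R}^N$, and $X^\dagger$ is the
pseudo-inverse of $X$. Assumptions and theorems are numbered as in the arXiv
version of \cite{TS}.

\section{Background: Frozen Gradients}
An incremental method for minimizing $F_1+\cdots+F_n$ steps along
$-\nabla F_1,\ldots,-\nabla F_n$ in turn. Suppose we start at the minimizer
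$z$ and evaluate every gradient at $z$. Since these gradients add up to zero,
the path returns to $z$ after $n$ steps. The idea of \cite[Sec.~3.1]{MKR} is
to compare each true iterate with the matching point on this closed path,
rather than with $z$. It is applied to server-based averaging in \cite{MKR2}.

Over a network, the frozen path that starts at the optimizer need not close,
because one round of local averaging does not cancel the gradients. It does
close if its starting point is shifted by $\mu u$, where $u$ solves the linear
equation \eqref{eq:poisson} below. Equations of this form are familiar. They
define the optimal dual variable in methods such as EXTRA \cite{EXTRA}, and
they give the first-order disagreement at the fixed point of decentralized
gradient descent \cite{VMD}. No result from these works is needed in our
proofs.

\section{Constrained Optimization over Networks}
Each agent $k=1,\ldots,N$ holds a cost $J_k:\mathbb{R}^M\to\mathbb{R}$ and a
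closed convex set $\mathbb{W}_k$, described by affine equalities and convex
inequalities. The agents wish to solve
\begin{equation}
\min_w\ \Jg(w)\triangleq\sum_{k=1}^NJ_k(w)\quad
\textrm{subject to } w\in\bigcap_{k=1}^N\mathbb{W}_k.
\label{eq:problem}
\end{equation}
Agent $k$ encodes its constraints in a convex penalty $p_k\geq0$ that vanishes
exactly on $\mathbb{W}_k$. The penalties of \cite{TS} are of this kind, and
their particular form plays no role. For $\eta>0$, the penalized optimizer is
\begin{equation}
w^o(\eta)\triangleq\arg\min_w\Big\{\Jg(w)+\eta\sum_{k=1}^Np_k(w)\Big\}.
\label{eq:penalized}
\end{equation}

\subsection{Penalized Diffusion Strategies}
Let $A$ be the $N\times N$ matrix of nonnegative combination weights. The
algorithm of \cite{TS} is
\begin{subequations}\label{eq:alg}
\begin{align}
\bphi_{k,i-1}&=\textstyle\sum_{\ell}a_{1,\ell k}\,\w_{\ell,i-1}\\
\bzeta_{k,i}&=\bphi_{k,i-1}-\mu\big[\nabla J_k(\bphi_{k,i-1})+\bv_{k,i}\big]\\
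\bpsi_{k,i}&=\bzeta_{k,i}-\mu\eta\nabla p_k(\bzeta_{k,i})\\
\w_{k,i}&=\textstyle\sum_{\ell}a_{2,\ell k}\,\bpsi_{\ell,i}
\end{align}
\end{subequations}
where $\bv_{k,i}$ is gradient noise. The matrices $A_1=[a_{1,\ell k}]$ and
$A_2=[a_{2,\ell k}]$ are $(A_1,A_2)=(I,A)$ in the Adapt-then-Combine form and
$(A_1,A_2)=(A,I)$ in the Combine-then-Adapt form. We treat both at once. The
initial vectors $\w_{k,0}$ are arbitrary, with finite second moments.

\subsection{Comparison with Fixed-Point Arguments}
The proof in \cite{TS} extends \cite{Pareto} and has three stages. It obtains
a fixed point of the noiseless recursion, bounds the fluctuations around that
point by an $N$-dimensional recursion, and estimates the bias of the point.
The last stage takes a Jordan decomposition of $A$, a block matrix inversion,
and a limit $\mu\to0$ in which $\eta$ is held fixed.

The simplest later treatment known to us is that of Larsson and Michelusi
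\cite{LM}, on which \cite{VMD} builds. It streamlines the same three stages
for unconstrained problems and symmetric $A$. Its bound on the squared bias is
quadratic in the condition number, which here grows like $\eta$. Applying that
bound to the costs $J_k+\eta p_k$, together with our gradient estimate
\eqref{eq:fo}, would give $O(\mu^2\eta^3)$ in place of $O(\mu^2\eta^2)$. In
the proof below, the bias stage disappears and no symmetry is required.

\subsection{Comparison with Network-Average Arguments}
The analyses in \cite{CS,Koloskova} derive one recursion for the average
iterate and another for the disagreement. They decouple the two by taking the
step-size small relative to the mixing rate of $A$. We have a single
recursion, and our step-size conditions do not involve $A$. The longer
arguments do give information that is not part of the theorem of \cite{TS} and
that we do not recover, such as the reduction of the noise term with the
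number of agents. We also do not pursue the more general setting of
\cite{AS}, where penalized diffusion is studied with coupled variables and
without convexity of the individual costs.

\section{Analysis Setup and Main Assumptions}
The hypotheses are those of \cite{TS}.

\begin{assumption}[Feasibility]\label{as:feas}
The sets $\mathbb{W}_k$ have a common point.
\end{assumption}
\begin{assumption}[Costs]\label{as:cost}
Each $J_k$ is twice differentiable, and
$\lambda_{k,\min}I\leq\nabla^2J_k(w)\leq\lambda_{k,\max}I$ for all $w$, with
$\lambda_{k,\min}>0$.
\end{assumption}
\begin{assumption}[Penalties]\label{as:pen}
Each $p_k$ is twice differentiable, and
$0\leq\nabla^2p_k(w)\leq\lambda^p_{k,\max}I$ for all $w$, with
$\lambda^p_{k,\max}>0$.
\end{assumption}
\begin{assumption}[Weights]\label{as:A}
$A$ is doubly stochastic and primitive.
\end{assumption}
\begin{assumption}[Noise]\label{as:noise}
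Let $\mathcal{H}_{i-1}$ be the history of all iterates $\w_{\ell,j}$ with
$j\leq i-1$. For some $\alpha,\sigma_v^2\geq0$,
\begin{equation*}
\E[\bv_{k,i}|\mathcal{H}_{i-1}]=0,\quad
\E\|\bv_{k,i}\|^2\leq\alpha\E\|\bphi_{k,i-1}\|^2+\sigma_v^2.
\end{equation*}
\end{assumption}

By strong convexity, $w^o(\eta)$ exists and is unique. Under
Assumption~\ref{as:feas}, the same is true of the solution $w^\star$ of
\eqref{eq:problem}. We abbreviate
\begin{equation*}
\lambda\triangleq\min_k\lambda_{k,\min},\ \
L\triangleq\max_k\lambda_{k,\max},\ \
L_p\triangleq\max_k\lambda^p_{k,\max}
\end{equation*}
and set $\mu_0\triangleq\min\{1/L,\lambda/(4\alpha)\}$, with $\mu_0=1/L$ if
$\alpha=0$. The local gradients at the optimizer enter the bound through
\begin{align}
g^o&\triangleq\col\{\nabla J_k(w^o(\eta))\},\quad
f^o\triangleq\col\{\nabla p_k(w^o(\eta))\},\nonumber\\
s(\eta)&\triangleq\|g^o\|+\|(A^\T-I)^\dagger\|\cdot\|g^o+\eta f^o\|.
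\label{eq:s}
\end{align}

\section{Main Convergence Result}
We begin with the classical fact that the penalized optimizer approaches the
constrained one \cite[Ch.~9]{Bazaraa}. We include the standard proof because
we will reuse inequality \eqref{eq:budget}.

\begin{theorem}[Penalty approximation]\label{thm:approx}
Under Assumptions \ref{as:feas} and \ref{as:cost}, $w^o(\eta)\to w^\star$ as
$\eta\to\infty$.
\end{theorem}
\begin{proof}
Comparing $w^o(\eta)$ with $w^\star$ in \eqref{eq:penalized} gives
\begin{equation}
\Jg(w^o(\eta))+\eta\sum_kp_k(w^o(\eta))\leq\Jg(w^\star).
\label{eq:budget}
\end{equation}
Hence $w^o(\eta)$ lies in the compact set
$\mathbb{B}\triangleq\{w:\Jg(w)\leq\Jg(w^\star)\}$, and
$\sum_kp_k(w^o(\eta))\leq\Delta/\eta$, where
$\Delta\triangleq\Jg(w^\star)-\min_w\Jg(w)$. Every limit point as
$\eta\to\infty$ is therefore feasible and in $\mathbb{B}$, so it equals
$w^\star$.
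\end{proof}

\begin{theorem}[Stability and steady-state error]\label{thm:main}
Suppose that Assumptions \ref{as:cost}--\ref{as:noise} hold and that $\mu>0$
satisfies
\begin{equation}
\mu<\min_k\bigg\{\frac{2\lambda_{k,\max}}{\lambda_{k,\max}^2\!+2\alpha},
\frac{2\lambda_{k,\min}}{\lambda_{k,\min}^2\!+2\alpha},
\frac{2}{\eta\lambda^p_{k,\max}}\bigg\}.
\label{eq:step}
\end{equation}
For the iterates of \eqref{eq:alg}, let
\begin{equation*}
\mathcal{E}\triangleq\limsup_{i\to\infty}\sum_{k=1}^N\E\|w^o(\eta)-\w_{k,i}\|^2.
\end{equation*}
\begin{enumerate}
\item[(a)] $\mathcal{E}$ has a finite bound that does not depend on the
initialization. Without noise, the iterates converge to a unique fixed point.
\item[(b)] If $\mu\leq\mu_0$ and $\mu\eta L_p\leq1$, then
\begin{align}
\mathcal{E}\leq{}&\frac{4N}{\lambda}
\big(\sigma_v^2+4\alpha\|w^o(\eta)\|^2\big)\,\mu\nonumber\\
&+\frac{10}{\lambda}(L+\eta L_p)\,s(\eta)^2\mu^2.
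\label{eq:explicit}
\end{align}
In particular, for each $\eta$ we have
$\mathcal{E}\leq O(\mu)+O((\eta\mu)^2)$, and $\mathcal{E}\to0$ as $\mu\to0$.
\item[(c)] If Assumption \ref{as:feas} also holds, there is a constant $C$,
independent of both $\mu$ and $\eta$, such that
\begin{equation}
\mathcal{E}\leq C\big(\mu+(\eta\mu)^2\big)\quad\textrm{whenever }\mu\leq\mu_0.
\label{eq:uniform}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:proof}.
\end{proof}

Parts (a) and (b) are Theorem~2 of \cite{TS}, with the same hypotheses and
step-size range, and with the constants made explicit. Part (c) is the uniform
version that is needed when $\eta$ varies with $\mu$. Let all five assumptions
hold and take $\eta=\mu^{-\theta}$ with $0<\theta<1$. As $\mu\to0$, we have
$\eta\to\infty$ and $\eta\mu\to0$, so \eqref{eq:step} eventually holds. Since
\begin{equation*}
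\limsup_{i\to\infty}\E\|w^\star-\w_{k,i}\|^2
\leq2\|w^\star-w^o(\eta)\|^2+2\mathcal{E},
\end{equation*}
Theorem \ref{thm:approx} and \eqref{eq:uniform} give the final conclusion of
\cite{TS}:
\begin{equation}
\boxed{\ \lim_{\mu\to0}\,\limsup_{i\to\infty}\ \E\|w^\star-\w_{k,i}\|^2=0\ }
\end{equation}

\begin{remark}
Feasibility cannot be dropped from (c). Take $N=1$, $w=(a,b)\in\mathbb{R}^2$,
and $J_1=\|w\|^2/2$. Let $p_1=\log^2(1+e^{-a})$, which penalizes the
infeasible constraint $\log(1+e^{-a})\leq0$ and satisfies
Assumption~\ref{as:pen}. Let the noise at $(a,b)$ be $(0,\pm a)$ with
independent fair signs, and start at the origin. The first coordinate is
noiseless and converges to some $a_\infty$. The second obeys
$\bm{b}_i=(1-\mu)\bm{b}_{i-1}\mp\mu a_{i-1}$, so
$\mathcal{E}\geq\mu a_\infty^2/(2-\mu)$. By (b), as $\mu\to0$, $a_\infty$
tends to the first coordinate $a^o$ of $w^o(\eta)$. Thus \eqref{eq:uniform}
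would force $(a^o)^2\leq2C$ for every $\eta$. But $a^o=-\eta p_1'(a^o)$ and
$p_1'<0$ everywhere, so $a^o\to\infty$ as $\eta\to\infty$.
\end{remark}

\section{Conclusion}
In this work, we derived the convergence theorem of \cite{TS} from one scalar
recursion for the distance between the iterates and a cycle with frozen
gradients. The proof also explains the term $(\eta\mu)^2$. For a feasible
problem and large $\eta$, the cycle lies within squared distance
$O(\eta\mu^2)$ of the optimizer, and this quantity enters the error multiplied
once by the curvature, which is $O(\eta)$.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:proof}
For $x=\col\{x_1,\ldots,x_N\}\in\mathbb{R}^{MN}$, put
$\cJ(x)\triangleq\sum_kJ_k(x_k)$ and $\cP(x)\triangleq\sum_kp_k(x_k)$. Then
$\lambda I\leq\nabla^2\cJ\leq LI$ and $0\leq\nabla^2\cP\leq L_pI$. Let
$\cA,\cA_1,\cA_2$ be the Kronecker products of $A,A_1,A_2$ with $I_M$. These
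matrices have norm at most one, because $\|A\|^2\leq\|A\|_1\|A\|_\infty=1$,
and they satisfy $\cA_1^\T\cA_2^\T=\cA^\T$. Stacking \eqref{eq:alg} over the
agents gives
\begin{equation}
\begin{aligned}
\bphi_{i-1}&=\cA_1^\T\w_{i-1},\\
\bzeta_i&=\bphi_{i-1}-\mu\nabla\cJ(\bphi_{i-1})-\mu\bv_i,\\
\bpsi_i&=\bzeta_i-\mu\eta\nabla\cP(\bzeta_i),\\
\w_i&=\cA_2^\T\bpsi_i.
\end{aligned}
\label{eq:stacked}
\end{equation}
With $\gamma\triangleq\max\{|1-\mu\lambda|,|1-\mu L|\}$, condition
\eqref{eq:step} implies
\begin{equation}
\gamma^2+2\alpha\mu^2<1,\qquad\mu L<2,\qquad\mu\eta L_p<2.
\label{eq:step2}
\end{equation}

\subsection{One Gradient Step}
The following lemma compares a true gradient step from $x$ with a step from
$y$ that uses the gradient at $z$. For $\ell\leq1$, it is essentially the
one-step estimate in \cite[proof of Thm.~1]{MKR}. We prove it with the
averaged Hessian, as used in \cite{TS,LM}, which covers all $\ell<2$. Define
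the increasing function
\begin{equation*}
\beta(h)\triangleq\begin{cases}h,&0\leq h\leq1,\\ h^2/(2-h),&1<h<2.\end{cases}
\end{equation*}

\begin{lemma}\label{lem}
Let $mI\leq\nabla^2F\leq\ell I$ everywhere, where $0\leq m\leq\ell<2$, and let
$q=\max\{|1-m|,|1-\ell|\}$. For all $x,y,z$,
\begin{multline*}
\big\|[x-\nabla F(x)]-[y-\nabla F(z)]\big\|^2\\
\leq q\,\|x-y\|^2+\beta(\ell)\,\|z-y\|^2.
\end{multline*}
\end{lemma}
\begin{proof}
We have $\nabla F(x)-\nabla F(z)=H(x-z)$, where
$H=\int_0^1\nabla^2F(z+t(x-z))\,dt$ is symmetric with eigenvalues in
$[m,\ell]$. The vector on the left is therefore
\begin{equation*}
(I-H)(x-y)+H(z-y).
\end{equation*}
In an orthonormal eigenbasis of $H$, each of its coordinates has the form
$(1-h)a+hb$, where $h$ is an eigenvalue and $a,b$ are the corresponding
coordinates of $x-y$ and $z-y$. We claim that
\begin{equation*}
\big((1-h)a+hb\big)^2\leq|1-h|\,a^2+\beta(h)\,b^2.
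\end{equation*}
This is trivial for $h=0$. Otherwise $c=|1-h|<1$, and convexity of the square
gives $(c|a|+h|b|)^2\leq ca^2+h^2b^2/(1-c)$, where $h^2/(1-c)=\beta(h)$. Now
sum over the coordinates, using $|1-h|\leq q$ and $\beta(h)\leq\beta(\ell)$.
\end{proof}

\subsection{A Cycle with Frozen Gradients}
Let $x^o\triangleq\mathds{1}\otimes w^o(\eta)$, so that $g^o=\nabla\cJ(x^o)$
and $f^o=\nabla\cP(x^o)$. By the Perron--Frobenius theorem, the null space of
$A-I$ is spanned by $\mathds{1}$. Hence the range of $\cA^\T-I$ consists of
all vectors whose $N$ blocks add up to zero. The optimality condition for
\eqref{eq:penalized} says that $g^o+\eta f^o$ is such a vector. Thus
$u\triangleq(\cA^\T-I)^\dagger(g^o+\eta f^o)$ solves
\begin{equation}
(\cA^\T-I)\,u=g^o+\eta f^o.
\label{eq:poisson}
\end{equation}
Start from $\bar w\triangleq x^o+\mu\cA_2^\T u$ and run one noiseless pass of
\eqref{eq:stacked} with both gradients evaluated at $x^o$:
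\begin{equation}
\begin{alignedat}{2}
\bar\phi&\triangleq\cA_1^\T\bar w&&=x^o+\mu\cA^\T u,\\
\bar\zeta&\triangleq\bar\phi-\mu\nabla\cJ(x^o)&&=x^o+\mu(\cA^\T u-g^o),\\
\bar\psi&\triangleq\bar\zeta-\mu\eta\nabla\cP(x^o)&&=x^o+\mu u.
\end{alignedat}
\label{eq:cycle}
\end{equation}
The last equality is \eqref{eq:poisson}. It follows that
$\cA_2^\T\bar\psi=\bar w$, so the path closes. By \eqref{eq:s}, all four
points lie within distance $r\triangleq\mu\,s(\eta)$ of $x^o$.

\subsection{Mean-Square Distance to the Cycle}
Let $e_i\triangleq\E\|\w_i-\bar w\|^2$, and suppose inductively that $e_{i-1}$
is finite. The combination steps do not increase distances, so
\begin{equation*}
\E\|\bphi_{i-1}-\bar\phi\|^2\leq e_{i-1},\qquad
e_i\leq\E\|\bpsi_i-\bar\psi\|^2.
\end{equation*}
Apply Lemma \ref{lem} to $F=\mu\eta\cP$, for which $q=1$, at
$(x,y,z)=(\bzeta_i,\bar\zeta,x^o)$:
\begin{equation*}
\E\|\bpsi_i-\bar\psi\|^2\leq\E\|\bzeta_i-\bar\zeta\|^2+\beta(\mu\eta L_p)\,r^2.
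\end{equation*}
Apply it again to $F=\mu\cJ$, for which $q=\gamma$, at
$(\bphi_{i-1},\bar\phi,x^o)$. The noise has zero mean given
$\mathcal{H}_{i-1}$ and contributes no cross term, so
\begin{equation*}
\E\|\bzeta_i-\bar\zeta\|^2\leq\gamma\,e_{i-1}+\beta(\mu L)\,r^2
+\mu^2\E\|\bv_i\|^2.
\end{equation*}
For any $t>0$, Assumption \ref{as:noise} and Young's inequality give
\begin{equation*}
\E\|\bv_i\|^2\leq(1+t)\alpha\,e_{i-1}+(1+t^{-1})\alpha\|\bar\phi\|^2+N\sigma_v^2.
\end{equation*}
Chaining these bounds, we arrive at the scalar recursion
\begin{align}
e_i\leq{}&\big[\gamma+(1+t)\alpha\mu^2\big]\,e_{i-1}
+\big[\beta(\mu L)+\beta(\mu\eta L_p)\big]r^2\nonumber\\
&+\mu^2\big[(1+t^{-1})\alpha\|\bar\phi\|^2+N\sigma_v^2\big].
\label{eq:rec}
\end{align}
Moreover, $\|\bar w-x^o\|\leq r$ implies
\begin{equation}
\mathcal{E}\leq2\limsup_{i\to\infty}e_i+2r^2.
\label{eq:back}
\end{equation}

\emph{Proof of (a).} By \eqref{eq:step2},
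$\gamma+\alpha\mu^2\leq(1+\gamma^2)/2+\alpha\mu^2<1$. For small $t$, the
coefficient of $e_{i-1}$ in \eqref{eq:rec} is therefore less than one, which
bounds $\limsup_ie_i$ and $\mathcal{E}$ independently of $e_0$. For the
noiseless statement, Lemma \ref{lem} with $z=y$ shows that one pass of
\eqref{eq:stacked} multiplies the squared distance between any two states by
at most $\gamma<1$. The pass is thus a contraction, and its iterates converge
to its unique fixed point.

\emph{Proof of (b).} Take $t=1$. Now $\gamma=1-\mu\lambda$ and
$2\alpha\mu^2\leq\mu\lambda/2$, so the coefficient of $e_{i-1}$ is at most
$1-\mu\lambda/2$. Both arguments of $\beta$ are at most one. Hence
\begin{equation}
\limsup_{i\to\infty}e_i\leq\frac{2}{\lambda}
\Big[(L+\eta L_p)r^2+\mu\big(2\alpha\|\bar\phi\|^2+N\sigma_v^2\big)\Big].
\label{eq:limit}
\end{equation}
Substitute this into \eqref{eq:back}, and use
$\|\bar\phi\|^2\leq2N\|w^o(\eta)\|^2+2r^2$ and $4\alpha\mu\leq\lambda\leq L$.
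The result is \eqref{eq:explicit}.

\subsection{Uniformity in the Penalty Parameter}
It remains to prove (c). Here all implied constants are independent of $\mu$
and $\eta$. By \eqref{eq:budget}, $w^o(\eta)$ stays in the compact set
$\mathbb{B}$, so $\|w^o(\eta)\|$ and $\|g^o\|$ are $O(1)$. Also
$\cP(x^o)\leq\Delta/\eta$. The bound $\nabla^2\cP\leq L_pI$ gives
\begin{equation*}
0\leq\cP(x^o-f^o/L_p)\leq\cP(x^o)-\|f^o\|^2/(2L_p),
\end{equation*}
and therefore
\begin{equation}
\|\eta f^o\|^2\leq2L_p\Delta\,\eta.
\label{eq:fo}
\end{equation}
Thus $s(\eta)^2=O(1+\eta)$. If $\mu\eta L_p\leq1$, then \eqref{eq:explicit}
gives $\mathcal{E}=O(\mu+\mu^2+\eta^2\mu^2)$, which is \eqref{eq:uniform}
because $\mu\leq\mu_0$.

If $1<\mu\eta L_p<2$, it suffices to show that $\mathcal{E}=O(1)$. Let
$x^\star\triangleq\mathds{1}\otimes w^\star$, and let $\hat x$ minimize $\cJ$,
so that $\nabla\cJ(\hat x)=0$ and $\nabla\cP(x^\star)=0$. Freeze the cost
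gradient at $\hat x$ and the penalty gradient at $x^\star$. Then
$\bar w=\bar\phi=\bar\zeta=\bar\psi=x^\star$ is a cycle. For this cycle, the
derivation of \eqref{eq:rec} and \eqref{eq:limit} applies with
$r=\|\hat x-x^\star\|$ and without the terms in $\eta$, since $z=y$ in the
penalty step. Hence $\limsup_i\E\|\w_i-x^\star\|^2=O(1)$. As
$\|x^\star-x^o\|=O(1)$, we conclude that $\mathcal{E}=O(1)$.
\hfill$\blacksquare$

\end{document}
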